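\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\Ob{{\mathcal{O}}}
\def\Nh{{\mathcal{N}}}
\def\Gh{{\mathcal{G}}}
\def\phi{\varphi}
\def\epsilon{\varepsilon}

\begin{document}

\title[Error estimates around an obstacle]{Sharp error estimates for the distance function\\ around a smooth obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the rate at which the Hopf--Lax finite element scheme, on which fast marching is based, converges to the Riemannian distance from a point in the presence of an obstacle. If the obstacle and the metric are of class $C^m$, $m\ge 2$, then on quasi-uniform boundary-fitted meshes of size $h$ of a bounded region, in any dimension, the maximum error is $O(h^{(2m-2)/(2m-1)})$. It is $O(h|\log h|)$ if geodesics have finite order of contact with the boundary. The exponent $(2m-2)/(2m-1)$ is optimal. More precisely, we construct a planar $C^m$ obstacle for which it cannot be improved by any monotone consistent scheme with stencil of size $O(h)$ whose nodes lie on a square grid away from the obstacle, wherever the nodes near the obstacle are placed.
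\end{abstract}

\subjclass[2020]{49L25, 65N15, 35F21, 53C22}
\keywords{distance function, state constraints, monotone schemes, fast marching, order of convergence}

\maketitle

\section{Introduction and statement of the results}

Let $d$ be the Riemannian distance from a point, measured along paths that avoid a smooth obstacle $\Ob$. Albano, Basco and Cannarsa \cite{ABC} proved that, up to $\partial\Ob$, $d$ is semiconcave with a fractional modulus of order $1/2$, and that this exponent cannot be raised even for a ball. Linear semiconcavity, which is the usual source of first order error estimates for Hamilton--Jacobi equations, is therefore lost. This raises two questions:
\begin{itemize}
\item how fast do the standard discretizations converge to $d$, up to the obstacle and across the singular set?
\item can a different monotone scheme converge faster?
\end{itemize}
The answer turns out to depend on the smoothness of the obstacle to all orders, although the semiconcavity exponent does not. Given integers $n,m\ge2$, we work under the following assumption.

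\medskip\noindent
(O$_m$) $X$ is the closure of a bounded connected open subset of $\R^n$ with boundary of class $C^m$, and $\Ob=\overline{\R^n\setminus X}$. The map $\R^n\ni x\mapsto A(x)$ is of class $C^m$, with values in the symmetric positive definite matrices.

\medskip
Set $|w|_x=(A(x)w\cdot w)^{1/2}$ and $|p|^*_x=(A^{-1}(x)p\cdot p)^{1/2}$. For $x,y\in X$, let $d(x,y)$ be the least value of $\int|\dot\gamma|_\gamma\,dt$ among the Lipschitz curves in $X$ joining $x$ to $y$. We fix a target $k_0\in X\setminus\Ob$ and write $d(x)=d(x,k_0)$. This function solves the eikonal equation $|Dd|_x^*=1$ with a state constraint on $\partial\Ob$, see \cite{CDL}. Its singularities are studied in \cite{ABC,ACS}.

\begin{remark}
A compact obstacle in $\R^n$, as in \cite{ABC}, fits into (O$_m$) once the exterior of a large ball is added to it. For a complete metric, this does not change $d$ on a given compact set.
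\end{remark}

By a \emph{fitted triangulation} of size $h$ we mean a finite conforming family of $n$-simplices, with union $X_h$, such that
\begin{itemize}
\item each simplex has diameter at most $h$ and contains a ball of radius $h/\Lambda_0$, for a fixed $\Lambda_0$;
\item all vertices lie in $X$, those on $\partial X_h$ lie on $\partial\Ob$, and $k_0$ is a vertex.
\end{itemize}
Let $\operatorname{lk}(x)$ be the union of the faces opposite to the vertex $x$ in the simplices containing it. The Hopf--Lax scheme \cite{T,BR} looks for a continuous function $u_h$, affine on each simplex, such that $u_h(k_0)=0$ and
\begin{equation}\label{scheme}
u_h(x)=\min_{y\in \operatorname{lk}(x)}\big\{u_h(y)+|y-x|_x\big\}\quad\text{for every vertex }x\ne k_0 .
\end{equation}
On acute meshes, this is the system solved by the fast marching method \cite{KS}. The largest function that vanishes at $k_0$ and satisfies \eqref{scheme} with ``$\le$'' is a solution. Our main result is the following.

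\begin{theorem}[Order of convergence]\label{t:main}
Under Assumption (O$_m$), there is $C=C(X,A,m,\Lambda_0)$ such that, for small $h$, every solution of \eqref{scheme} on a fitted triangulation satisfies
\begin{equation}\label{main}
-C\,h|\log h|\ \le\ u_h-d\ \le\ C\,h^{\frac{2m-2}{2m-1}}
\end{equation}
at all vertices. The upper bound improves to $C h|\log h|$ in each of the following cases:
\begin{itemize}
\item[(a)] $A\equiv I$ and $X$ is a ball from whose interior a convex body has been removed;
\item[(b)] no unit speed geodesic $\gamma$ of the metric $A$ in $\R^n$ satisfies $\operatorname{dist}(\gamma(t),\partial\Ob)=o(|t|^m)$ as $t\to0$.
\end{itemize}
\end{theorem}

Thus the order is $2/3$ for $C^2$ data, $4/5$ for $C^3$ data, and arbitrarily close to $1$ for $C^\infty$ data. Nothing is assumed on conjugate points or on uniqueness of minimizers. In \eqref{main}, a minimizer may also touch $\Ob$ along a Cantor set. When $A\equiv I$, condition (b) holds for some $m$ if $\partial\Ob$ is real analytic, because a compact analytic hypersurface contains no segment.

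\begin{remark}
The classical order of monotone schemes is $1/2$, see \cite{CL} and, for marching methods, \cite{SMK,M}. The regularity found in \cite{ABC} suggests nothing better, since $d$ may contain a term $\operatorname{dist}(x,\Ob)^{3/2}$, whose difference quotients have errors of size $h^{1/2}$. First order estimates are proved in \cite{AL} under hypotheses that give linear semiconcavity; state constraints are allowed there if the optimal trajectories stay inside the domain. A first order estimate away from the cut locus is given in \cite{BJW}. The numerical study \cite{QV} concerns the loss of accuracy at point sources, where the error is $h|\log h|$, and at corners of polygonal obstacles. For vanishing viscosity without constraints, the rate $\epsilon|\log\epsilon|$ is obtained in \cite{CD,CG}. We know of no published estimate for \eqref{scheme} of order higher than $1/2$ that allows minimizers to run along a curved obstacle.
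\end{remark}

Our proofs use only a quantitative form of monotonicity and consistency, in the spirit of \cite{BS}. Fix $\Lambda\ge1$. An \emph{$h$-mesh} is a set $\Nh\subset X$ of at most $\Lambda h^{-n}$ \emph{nodes}, containing $k_0$, such that every point of $X$ is within distance $\Lambda h$ of a node. Two nodes are \emph{neighbors} if their distance is at most $\Lambda h$. A velocity $w\in\R^n$ is \emph{admissible} at $x\in X$ if either $x\notin\partial\Ob$, or $x\in\partial\Ob$ and $w\cdot\nu(x)\ge0$, where $\nu$ is the unit normal pointing into $X$.

Let $u:\Nh\to\R$ satisfy $u(k_0)=0$. We call $u$ a \emph{supersolution} if, for every node $x\ne k_0$, $p\in\R^n$ and $M\ge0$,
\begin{multline}\label{super}
u(y)\ge u(x)+p\cdot(y-x)-Mh^2\ \text{ for all neighbors $y$ of $x$}\\
\Longrightarrow\quad |p|_x^*\ge1-\Lambda h(1+M).
\end{multline}
We call $u$ a \emph{subsolution} if $|u(x)-u(y)|\le\Lambda(|x-y|+h)$ on $\Nh$ and, for every node $x$, $p\in\R^n$, $M\ge0$ and $w$ admissible at $x$,
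\begin{multline}\label{sub}
u(y)\le u(x)+p\cdot(y-x)+Mh^2\ \text{ for all neighbors $y$ of $x$}\\
\Longrightarrow\quad -p\cdot w\le\big(1+\Lambda h(1+M+|p|)\big)|w|_x .
\end{multline}

\begin{theorem}[Monotone schemes]\label{t:gen}
Under Assumption (O$_m$), there is $C=C(X,A,m,\Lambda)$ such that, for small $h$ and on every $h$-mesh,
\begin{itemize}
\item[(i)] every supersolution satisfies $u\ge d-Ch|\log h|$;
\item[(ii)] every subsolution satisfies $u\le d+Ch^{\frac{2m-2}{2m-1}}$, and $u\le d+Ch|\log h|$ in cases (a) and (b) of Theorem \ref{t:main}.
\end{itemize}
\end{theorem}

Theorem \ref{t:main} is deduced from this statement in the appendix.

\begin{remark}
Condition \eqref{super} is what we mean by a monotone consistent scheme with stencil of size $O(h)$. It holds for the solutions of any system $F_h\big(x,((u(x)-u(y))/h)_y\big)=0$, with $y$ ranging over the neighbors of $x$, if $F_h(x,\cdot)$ is nondecreasing, $\Lambda$-Lipschitz for the maximum norm, and at most $|p|_x^*-1+\Lambda h$ on affine functions of gradient $p$. The rule $F_h$ may depend on the node and on the whole obstacle.
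\end{remark}

We now turn to the second question.

\begin{theorem}[Optimality]\label{t:opt}
Let $n=2$, $A\equiv I$, $m\ge2$, and let $\omega(h)>0$ tend to $0$ as $h\to0$. There exist $X$ satisfying (O$_m$), a target $k_0$, and a sequence $h_j\to0$ with the following property. For every $\Lambda$ and all large $j$, let $\Nh$ be an $h_j$-mesh whose nodes at distance at least $\Lambda h_j$ from $\Ob$ lie in a translate of $h_j\Z^2$. Then every supersolution on $\Nh$ satisfies
$$
\max_{\Nh}\,(u-d)\ \ge\ \omega(h_j)\,h_j^{\frac{2m-2}{2m-1}} .
$$
There is also an $X$ with $C^\infty$ boundary for which the same holds with right-hand side $h_j|\log h_j|^j$.
\end{theorem}

Fitted triangulations with such nodes are obtained by moving the grid points next to $\partial\Ob$ onto it, see \cite{Bo}. So the upper bound in \eqref{main} cannot be improved, and $C^\infty$ smoothness alone does not give the error $h|\log h|$. As a complement, we note that the estimate in case (a) does require nodes off the grid.

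\begin{proposition}\label{p:disc}
Let $X=\{x\in\R^2: 1\le|x|\le3\}$, $A\equiv I$, $k_0=(2,0)$. There is $c=c(\Lambda)>0$ such that, for small $h$, every supersolution on an $h$-mesh $\Nh\subset k_0+h\Z^2$ satisfies $\max_\Nh(u-d)\ge c\,h^{2/3}$.
\end{proposition}

\begin{remark}
The exponent in \eqref{main} has the following informal explanation. A monotone scheme replaces a minimizer by a random walk. A walk that cannot rest on a curved obstacle has to keep a distance $h^{2/3}$ from it; this scale is familiar from the heat kernel outside a convex body, see \cite{H}. On a fitted mesh the walk can travel along the boundary, and it pays about $h$ at each take-off or landing. A bump of length $l$ on a $C^m$ obstacle has height $l^m$, and the walk notices it when $l^m\ge\sqrt{hl}$. There is room for $h^{-1/(2m-1)}$ such bumps. The main points of the proof are to justify this count along minimizers that are only $C^{1,1}$ (Lemma \ref{l:scale}), and to build one barrier that follows all take-offs and landings (Proposition \ref{p:up}).
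\end{remark}

\section{Proofs}

Throughout, $h$ is small and $c,C$ are positive constants depending only on $X,A,m,\Lambda$. We fix $b\in C^m(\R^n)$ which is positive in $X\setminus\Ob$, negative outside $X$, and equal to the signed Euclidean distance near $\partial\Ob$. We set $H(x,p)=\frac12\big((|p|_x^*)^2-1\big)$ and note that $c|x-y|\le d(x,y)\le C|x-y|$ on $X$.

\subsection{Preliminaries on length minimizers}

A \emph{minimizer} is a unit speed curve $\gamma:[0,T]\to X$ with $T=d(\gamma(0),\gamma(T))$. A \emph{geodesic} is a solution of the geodesic equation of $A$ in $\R^n$. For $k\le m$, let $g_k(x,w)$ be the $k$-th derivative of $b$ at time $0$ along the geodesic with initial data $(x,w)$. Then $g_k\in C^{m-k}$. Given a minimizer, we put
$$
p=-A(\gamma)\dot\gamma,\quad \beta=b(\gamma),\quad Z=\{\beta=0\},\quad G_k=g_k(\gamma,\dot\gamma),\quad G=G_2 .
$$
Thus $H(\gamma,p)=0$, $H_p(\gamma,p)=-\dot\gamma$ and $p\cdot\dot\gamma=-1$. The next lemma is classical (see \cite{ABB,Ca}). We include a proof because we need the formula for the multiplier.

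\begin{lemma}\label{l:el}
Every minimizer is of class $C^{1,1}$, $|\ddot\gamma|\le C$, and almost everywhere
\begin{equation}\label{el}
\dot p=H_x(\gamma,p)+\kappa\,Db(\gamma),\qquad 0\le\kappa=\mathbf 1_Z\,G/\alpha,\qquad\ddot\beta=(1-\mathbf 1_Z)\,G,
\end{equation}
where $\alpha=(|Db(\gamma)|_\gamma^*)^2$.
\end{lemma}

\begin{proof}
The curve $\gamma$ minimizes $\frac12\int_0^T|\dot\gamma|_\gamma^2$ in $X$, and the first variation of this functional is the distribution $R=\dot p-H_x(\gamma,p)$. Let $\xi$ be Lipschitz, compactly supported in $]0,T[$, with $Db(\gamma)\cdot\xi\ge0$ on $Z$. Let $\chi\ge0$ be a cutoff equal to $1$ on the support of $\xi$. For $\epsilon>0$, the curve $\gamma+s(\xi+\epsilon\chi Db(\gamma))$ lies in $X$ for small $s>0$. Letting $\epsilon\to0$, we get $\langle R,\xi\rangle\ge0$. Hence $\psi\mapsto\langle R,\psi Db(\gamma)\rangle$ is a nonnegative measure $\kappa$ supported in $Z$. Moreover $R=\kappa Db(\gamma)$, because $R$ vanishes on fields that are tangent to $\partial\Ob$ on $Z$.

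It follows that $\ddot\beta=G-\alpha\kappa$. So $\beta\ge0$ is semiconcave, and it has derivative $0$ at each point of $Z\cap\,]0,T[$. Off $Z$, $\gamma$ is a geodesic and $\ddot\beta=G$ is bounded. Therefore $\dot\beta$ is Lipschitz, with $\ddot\beta=0$ a.e. on $Z$. This gives \eqref{el} and the bound on $\ddot\gamma$.
\end{proof}

By \eqref{el}, $\ddot\gamma$ differs from the geodesic acceleration by a bounded multiple of $G_2$. The chain rule then gives
\begin{equation}\label{chain}
\dot G_k=G_{k+1}+a_k(t)\,G_2,\qquad |a_k|\le C,\qquad 2\le k\le m-1 .
\end{equation}
The coefficients $a_k$ are only measurable. Still, Rolle's theorem can be iterated for such a system, by the reduction of order used in the theory of disconjugacy \cite{P,N}.

\begin{lemma}\label{l:rolle}
Given an integer $j\ge0$ and $C_1>0$, there are $l_0,C_2>0$ with the following property. Let $y_1,\dots,y_{j+1}$ be continuous on a compact interval of length $l\le l_0$. For $i\le j$, let $y_i$ be Lipschitz and $\dot y_i=y_{i+1}+a_iy_1$ a.e., with $|a_i|\le C_1$. If $y_1$ has $j+1$ distinct zeros, then $y_{j+1}$ has a zero, and $|y_i|\le C_2\,l^{j+1-i}\max|y_{j+1}|$ for all $i$.
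\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Let $(e_1,\dots,e_j)$ solve the same system with $e_{j+1}=0$ and initial value $(1,0,\dots,0)$. If $l_0$ is small, then $e_1\ge1/2$ and $|e_i|\le2$. Set $\zeta=y_1/e_1$ and $z_i=y_{i+1}-e_{i+1}\zeta$ for $1\le i\le j$. Then $z_j=y_{j+1}$ and
$$
\dot\zeta=\frac{z_1}{e_1},\qquad \dot z_i=z_{i+1}-\frac{e_{i+1}}{e_1}\,z_1\quad(1\le i\le j-1).
$$
Since $\zeta$ is $C^1$, $z_1$ has $j$ distinct zeros. By induction, $z_j$ has a zero and $|z_i|\le Cl^{j-i}\max|y_{j+1}|$. Hence $|\zeta|\le Cl^j\max|y_{j+1}|$, and the bounds on $y_i$ follow.
\end{proof}

Let $J$ be the set of \emph{junction times}, that is, the boundary points of $Z$ in $]0,T[$. We have $\beta=\dot\beta=0$ on $J$. If $t_1<t_2<t_3$ belong to $J$, then $]t_1,t_3[$ contains a component of $\{\beta>0\}$. Since $\dot\beta$ vanishes at both ends of this component, $G$ has a zero in it. Thus $2m$ junction times produce $m-1$ zeros of $G$. By \eqref{chain} and Lemma \ref{l:rolle} with $j=m-2$, if a compact interval $I\subset[0,T]$ with $|I|\le l_0$ contains $2m$ junction times, then
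\begin{equation}\label{crowd}
|G_k|\le C_0|I|^{m-k}\ \text{ on }I\quad(2\le k\le m),\qquad G_m\text{ has a zero in }I .
\end{equation}

Now we attach a local time scale to $\gamma$. For $t\in[0,T]$, let $I(t,l)=\,]t-l,t+l[\,\cap[0,T]$ and
\begin{equation}\label{ell}
\ell(t)=\sup\Big\{l\in\,]0,1]\ :\ I(t,l)\cap J=\emptyset\ \text{ or }\ l^3\sup_{I(t,l)}G^2\le h\Big\}.
\end{equation}
The condition in \eqref{ell} is inherited by smaller windows, so $\ell$ is $1$-Lipschitz. Setting $\sigma(t)=\min\{1,\operatorname{dist}(t,J)\}$, we have
\begin{equation}\label{elllow}
\ell\ge\max\{\sigma,\ c\,h^{1/3}\}.
\end{equation}
If $\sigma(t)<\ell(t)$, then $I(t,\ell(t))$ meets $J$, and so $G^2\le h/\ell(t)^3$ on it. By \eqref{el},
\begin{equation}\label{soft}
\sigma(t)<\ell(t)\quad\Longrightarrow\quad\kappa(t)\le C\sqrt{h/\ell(t)^3}\quad\text{and}\quad|\dot\beta(t)|\le\sqrt{h/\ell(t)} .
\end{equation}

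\begin{lemma}\label{l:scale}
For every minimizer, $\int_0^T\ell^{-1}dt\le Ch^{-1/(2m-1)}$. In cases (a) and (b) of Theorem \ref{t:main}, $\int_0^T\ell^{-1}dt\le C|\log h|$.
\end{lemma}

\begin{proof}
For $m=2$ the first bound follows from \eqref{elllow}. Let $m\ge3$ and $l_*=h^{1/(2m-1)}$. For $l>0$ put
$$
R(l)=\min\big\{l_0/3,\ c_0\,(h/l^3)^{1/(2m-4)}\big\},
$$
with $c_0$ so small that $C_0(3R(l))^{m-2}\le\sqrt{h/l^3}$. Since $h/l_*^3=l_*^{2m-4}$, there is $c_1>0$ such that $l\le R(l)$ for $l\le c_1l_*$.

For such an $l$, cover $[0,T]$ by at most $C/R(l)$ intervals $I$ of length $R(l)$. Let $3I$ be the concentric interval of triple length, intersected with $[0,T]$. Suppose that $t\in I$ and $\ell(t)<l$. Then $I(t,l)\subset 3I$ meets $J$ and contains a point where $G^2>h/l^3$. By \eqref{crowd}, $3I$ contains fewer than $2m$ junction times, and $t$ is within distance $l$ of one of them. Hence the set $\{\ell<l\}$ has measure at most $Cl/R(l)$. Using \eqref{elllow}, we obtain
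\begin{multline*}
\int_0^T\frac{dt}{\ell}=\int_0^\infty\big|\{\ell<l\}\big|\,\frac{dl}{l^2}\\
\le\frac{T}{c_1l_*}+C\int_{ch^{1/3}}^{c_1l_*}\Big(1+\big(l^3/h\big)^{\frac1{2m-4}}\Big)\frac{dl}{l}\le\frac C{l_*}.
\end{multline*}

By \eqref{elllow}, the second bound holds as soon as the number of junction times is bounded. In case (a), $G<0$ on the outer sphere for tangent velocities, so \eqref{el} excludes any contact with that sphere in $]0,T[$. The times of contact with the convex body form an interval, since the body contains its chords. So there are at most two junction times.

In case (b), compactness gives $|\beta|+|\dot\beta|+|G_2|+\dots+|G_m|\ge c$. If an interval $I$ with $|I|\le l_0$ contains $2m$ junction times, then by \eqref{crowd} this sum is at most $C|I|$ at some point of $I$. Thus $|I|\ge c$, and the number of junction times is again bounded.
\end{proof}

\begin{remark}
For analytic obstacles in Euclidean space, the finiteness of $J$ along each minimizer goes back to \cite{AB}.
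\end{remark}

\subsection{Proof of Theorem \ref{t:gen} (i)}

We first calibrate short minimizers by functions that are semiconvex with a \emph{linear} modulus.

\begin{lemma}\label{l:cal}
There is $r>0$ with the following property. For $x,x'\in X$ with $|x-x'|<2r$, there is a function $\phi$ on $B_{2r}(x)$ with $\phi(x)=d(x,x')$ and $\phi(x')=0$, such that for every $y\in X\cap B_{2r}(x)$ one can find $P$ with $|P|_y^*\le1$ and
$$
\phi(y')\ge\phi(y)+P\cdot(y'-y)-C|y'-y|^2,\qquad\forall y'\in B_{2r}(x).
$$
\end{lemma}

\begin{proof}
We may assume $x\neq x'$. We shall choose, in this order, $a_0$ and $a_1$ large, then $\rho$ and $r$ small. Let $\gamma$ be a minimizer from $x$ to $x'$, so that $T\le Cr<\rho$. Extend it to a $C^1$ curve on $[-\rho,\rho]$ by geodesics, which may leave $X$, and set $\kappa=0$ on the added intervals. With $Y=y-\gamma(t)$ and $a(t)=a_0-a_1t\in[a_0/2,2a_0]$, define
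$$
\Phi(y,t)=T-t+p(t)\cdot Y-a(t)|Y|^2,\qquad\phi(y)=\max_{|t|\le\rho}\Phi(y,t).
$$
We have $p(t)\cdot(\gamma(s)-\gamma(t))=t-s+O(|t-s|^2)$ and $|\gamma(s)-\gamma(t)|\ge c|t-s|$. Hence, for large $a_0$,
$$
\Phi(\gamma(s),t)\le T-s-|t-s|^2,
$$
with equality at $t=s$. So $\phi(x)=T$ and $\phi(x')=0$. Moreover, if $r$ is small, then for each $y\in B_{2r}(x)$ the maximum is attained at some $t_*\in\,]-\rho,\rho[$.

By Taylor's formula and \eqref{el}, for a.e. $t$,
$$
H(y,D_y\Phi)-\partial_t\Phi=-\kappa\,Db(\gamma)\cdot Y-a_1|Y|^2+O\big((1+a_0^2)|Y|^2\big).
$$
If $y\in X$ and $\kappa(t)>0$, then $b(\gamma(t))=0\le b(y)$, and so $-\kappa Db(\gamma)\cdot Y\le C|Y|^2$. Thus $H(y,D_y\Phi)\le\partial_t\Phi$ for large $a_1$. We integrate this over $[t_*,t_*+\epsilon]$, divide by $\epsilon$ and let $\epsilon\to0$. The result is $H(y,P)\le0$ for $P=D_y\Phi(y,t_*)$. Since $\Phi(\cdot,t_*)$ touches $\phi$ from below at $y$, the proof is complete.
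\end{proof}

Let $u$ be a supersolution and let $x\ne k_0$ be a node. Set
$$
\Gh=\big(\Nh\cap B_r(x)\big)\setminus\{k_0\},\qquad \mathcal S=\big(\Nh\cap B_{2r}(x)\big)\setminus\Gh=\{x_1,\dots,x_N\}.
$$
All neighbors of points of $\Gh$ lie in $\Gh\cup\mathcal S$. The set $\mathcal S$ is not empty, since otherwise \eqref{super} would fail with $p=0$ at a minimum point of $u$ on $\Gh$. We claim that
\begin{equation}\label{dp}
u(x)\ge\min_i\big\{u(x_i)+d(x,x_i)\big\}-Ch|\log h| .
\end{equation}

Let $\phi_i$ be given by Lemma \ref{l:cal} for the pair $x,x_i$. We superpose these functions as in the Hopf--Cole transformation. For a large constant $K$, put
$$
f_i=u(x_i)+(1-Kh)\phi_i,\qquad\psi=-Kh\log\sum_ie^{-f_i/(Kh)} .
$$
Suppose that the minimum of $u-\psi$ on $\Gh\cup\mathcal S$ is attained at $y\in\Gh$. There are vectors $p_i$ with $|p_i|_y^*\le1-Kh$ such that $f_i(y')\ge f_i(y)+p_i\cdot(y'-y)-Ch^2$ for all neighbors $y'$ of $y$. Let $\pi_i$ be the probability weights proportional to $e^{-f_i(y)/(Kh)}$, and set
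$$
\bar p=\sum\pi_ip_i,\qquad \mathcal V=\sum\pi_i\big(|p_i-\bar p|_y^*\big)^2 .
$$
Since $e^s\le1+s+s^2$ for $|s|\le1$, we find
\begin{align*}
u(y')-u(y)&\ge\psi(y')-\psi(y)\ge-Kh\log\sum\pi_ie^{-p_i\cdot(y'-y)/(Kh)}-Ch^2\\
&\ge\bar p\cdot(y'-y)-Ch\mathcal V/K-Ch^2 ,
\end{align*}
with $C$ independent of $K$. Then \eqref{super} gives $|\bar p|_y^*\ge1-Ch-C\mathcal V/K$. On the other hand, $(|\bar p|_y^*)^2\le(1-Kh)^2-\mathcal V$, so that $|\bar p|_y^*\le1-(Kh+\mathcal V)/2$. This is a contradiction for $K>2C$.

The minimum is therefore attained on $\mathcal S$, where $\psi(x_i)\le f_i(x_i)=u(x_i)$. Hence $u(x)\ge\psi(x)\ge\min_if_i(x)-Kh\log N$. Since $N\le\Lambda h^{-n}$, \eqref{dp} follows.

Starting from $y_0=x$ and applying \eqref{dp} repeatedly, we obtain nodes $y_k$ with
$$
u(y_k)\ge u(y_{k+1})+d(y_k,y_{k+1})-Ch|\log h|,
$$
where either $y_{k+1}=k_0$ or $d(y_k,y_{k+1})\ge cr$. In the second case $u$ strictly decreases, so the sequence ends at $k_0$. If $D=\sum_kd(y_k,y_{k+1})$, there are at most $1+CD$ steps. Therefore $u(x)\ge D-C(1+D)h|\log h|$. As $D\ge d(x)$ and $d$ is bounded, the conclusion follows.\qed

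\subsection{Proof of Theorem \ref{t:gen} (ii)}

In view of Lemma \ref{l:scale}, it is enough to prove the following estimate.

\begin{proposition}\label{p:up}
If $u$ is a subsolution and $\gamma:[0,T]\to X$ is a minimizer between two nodes, then
$$
u(\gamma(0))-u(\gamma(T))\le T+Ch\Big(|\log h|+\int_0^T\frac{dt}{\ell(t)}\Big).
$$
\end{proposition}

\begin{proof}
We compare $u$ with a barrier defined on a moving ball of radius about $\sqrt{h\ell}$. The ball is lifted away from the obstacle along free arcs. Along contact arcs, a linear term pushes toward the boundary. Let $K\ge2\Lambda$ be a large constant. Until $K$ is fixed, $c$ and $C$ do not depend on it, while $h$ is small in terms of $K$.

\smallskip
\emph{Step 1: the barrier.} On $]0,T[$, set $\varrho=\sigma/\ell$ off $Z$ and $\varrho=-\sigma/\ell$ on $Z$. The sign changes only on $J$, where $\sigma=0$. So $\varrho$ extends to a Lipschitz function on $[0,T]$, with $|\varrho|\le1$ and $|\dot\varrho|\le2/\ell$. We write $\varrho^\pm\ge0$ for its positive and negative parts. Put
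$$
L=\min\{\ell,\ K^2h+t,\ K^2h+T-t\},\qquad\delta=\sqrt{hL},\qquad v=\sqrt{h/L}.
$$
Since $K^2h\le L\le1$ and $|\dot L|\le 1$, we have
\begin{gather*}
v=\frac h\delta=\frac\delta L,\qquad Kh\le\delta\le\sqrt h\le v\le\frac1K,\\
|\dot\delta|\le v,\qquad|\dot v|\le \frac vL,\qquad\delta(0)=\delta(T)=Kh .
\end{gather*}
Define the center $y_0(t)$ and the slope $\lambda(t)$ by
$$
y_0=\gamma+2\varrho^+\delta\,Db(\gamma),\qquad\lambda=\frac{Kv\,\varrho^-}{1-\varrho^-+v}.
$$
Then $y_0\in X$ and $|\dot y_0-\dot\gamma|\le Cv$. If $\varrho=1$, the ball $B_\delta(y_0)$ does not meet $\partial\Ob$. We have $0\le\lambda\le K$, and $\lambda=K$ if $\varrho=-1$. If $\lambda>0$, then $y_0=\gamma\in\partial\Ob$ and $\dot\beta=0$. Finally, since $Kv/(1-\varrho^-+v)\le\lambda+Kv$,
\begin{equation}\label{lam}
|\dot\lambda|\,\delta\le\frac{CKv^2}{(1-\varrho^-+v)^2}\le\frac CK\lambda^2+CKv^2 .
\end{equation}

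For $y\in B_\delta(y_0)$ write $Y=y-\gamma(t)$ and $s=1-|y-y_0|^2/\delta^2\in\,]0,1]$, so that $|Y|\le C\delta\le Cv$. Set
\begin{gather*}
\Phi(y,t)=-t+p(t)\cdot Y+\frac h{s^2}+\lambda(t)\,b(y),\\
\mathcal M(t)=\max_{y\in\Nh\cap B_\delta(y_0)}\big(u(y)-\Phi(y,t)\big).
\end{gather*}

\smallskip
\emph{Step 2: testing at a maximum point.} Let $y$ attain $\mathcal M(t)$. There is a node within distance $\Lambda h$ of $y_0$. At that node $s\ge3/4$ and $\lambda b\le K\Lambda h\le\Lambda\delta$. Comparing it with $y$, we find that $h/s^2\le C\delta$ at $y$, that is,
\begin{equation}\label{conf}
s\ge c\sqrt v .
\end{equation}
On $\overline B_{\Lambda h}(y)$ the function $s$ varies by at most $Cv$, which is less than $s/2$ for large $K$. So all neighbors of $y$ lie in $B_\delta(y_0)$. The hypothesis of \eqref{sub} then holds at $y$, with $M=C(h\delta^{-2}s^{-4}+\lambda)$ and with the vector
$$
D_y\Phi=p+Q,\qquad Q=q+\lambda Db(y),\qquad q=\frac{4h}{s^3\delta^2}(y-y_0).
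$$
Note that $|q|^2=16v^2(1-s)s^{-6}$. The quantity $E=\Lambda h(1+M+|p+Q|)$ satisfies $E\le Cv^2s^{-4}+CKh$. Hence $E\le CKv^2s^{-4}$, and also $E\le C$ by \eqref{conf}. For every velocity $w$ admissible at $y$, \eqref{sub} gives
$$
-(p+Q)\cdot w-\tfrac12|w|_y^2-\tfrac12\le\tfrac12(1+E)^2-\tfrac12\le CKv^2s^{-4}.
$$
Write $w=\dot\gamma+\eta$. Since $p=-A(\gamma)\dot\gamma$ and $|\dot\gamma|_\gamma=1$, the left-hand side equals $H_x(\gamma,p)\cdot Y-Q\cdot w+O(|Y|^2+|\eta|^2)$. Thus
\begin{equation}\label{test}
-H_x(\gamma,p)\cdot Y\ge-Q\cdot w-C|\eta|^2-CKv^2s^{-4}.
\end{equation}

By \eqref{conf}, $\mathcal M$ is locally a maximum of finitely many Lipschitz functions. For a.e. $t$ we therefore have
$$
\dot{\mathcal M}=-\partial_t\Phi(y,t)=-\dot p\cdot Y+q\cdot\dot y_0+\frac{\dot\delta}{\delta}\,q\cdot(y-y_0)-\dot\lambda\,b(y).
$$
Combining this with \eqref{el} and \eqref{test}, we obtain
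\begin{multline}\label{key}
\dot{\mathcal M}\ge-q\cdot\eta-\lambda\,Db(y)\cdot w-C|\eta|^2\\
-\kappa\,Db(\gamma)\cdot Y-\dot\lambda\,b(y)-Cv|q|-CKv^2s^{-4}.
\end{multline}

\smallskip
\emph{Step 3: choice of the velocity.} We claim that, for $K$ large,
\begin{equation}\label{claim}
\dot{\mathcal M}\ge c|q|^2-CKv^2s^{-4}.
\end{equation}
From $Db(y)\cdot(y-y_0)=b(y)-b(y_0)+O(|y-y_0|^2)$ we get
\begin{equation}\label{angle}
\begin{aligned}
q\cdot Db(y)&\ge-C\delta|q|&&\text{ if }\lambda>0,\\
q\cdot Db(y)&\le C\delta|q|&&\text{ if }y\in\partial\Ob .
\end{aligned}
\end{equation}
Below, $\epsilon>0$ is a small constant independent of $K$.

Suppose first that $y\notin\partial\Ob$, and take $\eta=-\epsilon Q$. By \eqref{angle}, $|Q|^2\ge(|q|^2+\lambda^2)/2$. Also $\lambda|Db(y)\cdot\dot\gamma|\le C\lambda v$, because $\lambda\dot\beta=0$. So the three terms in the first line of \eqref{key} add up to at least $c(|q|^2+\lambda^2)-C\lambda v$. Next we bound $\kappa|Y|$. It vanishes if $\varrho=1$. It is at most $Cv^2$ if $|\varrho|<1$, by \eqref{soft}. It is at most $C\lambda^2/K$ if $\varrho=-1$, since then $\lambda=K$. Finally, $\dot\lambda=0$ a.e. on $\{\lambda=0\}$, and $0\le b(y)\le\delta$ if $\lambda>0$; so $\dot\lambda\,b(y)$ is controlled by \eqref{lam}. For large $K$ all terms containing $\lambda$ are absorbed, and \eqref{claim} follows.

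Suppose now that $y\in\partial\Ob$. Then $\varrho<1$. Hence $|\dot\beta|\le v$, by \eqref{soft} if $|\varrho|<1$ and trivially if $\varrho=-1$. Thus $|Db(y)\cdot\dot\gamma|\le Cv$. Let $w$ be the Euclidean projection of $\dot\gamma-\epsilon q$ onto the tangent hyperplane at $y$ if $\lambda>0$, and onto the half-space of admissible velocities if $\lambda=0$. In both cases, by \eqref{angle},
$$
\lambda\,Db(y)\cdot w=0,\qquad\eta=-\epsilon q+O(v+\delta|q|).
$$
Moreover $b(y)=0$, and $\kappa|Db(\gamma)\cdot Y|\le C\delta^2$ because $\gamma\in\partial\Ob$ when $\kappa>0$. So \eqref{key} gives \eqref{claim} again.

\smallskip
\emph{Step 4: conclusion.} We fix $K$ and allow constants to depend on it. By \eqref{claim},
$$
\dot{\mathcal M}\ge v^2\big(c(1-s)s^{-6}-Cs^{-4}\big)\ge-Cv^2=-Ch/L .
$$
Since $\delta(0)=\delta(T)=Kh$, we have $\mathcal M(0)\ge u(\gamma(0))-Ch$ and $\mathcal M(T)\le u(\gamma(T))+T+Ch$. It remains to integrate over $[0,T]$ and to observe that $\int L^{-1}\le\int\ell^{-1}+C|\log h|$.
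\end{proof}

\subsection{Proof of Theorem \ref{t:opt}}

We begin with a comparison lemma.

\begin{lemma}\label{l:comp}
Let $A\equiv I$ and let $u$ be a supersolution. Let $\Gh\subset\Nh\setminus\{k_0\}$, and let $\partial\Gh$ be the set of nodes outside $\Gh$ that have a neighbor in $\Gh$. Suppose that $|\phi|\le C_1$ on $\Gh\cup\partial\Gh$ and $\phi\le d+C_1h|\log h|$ on $\partial\Gh$. Suppose also that for each $x\in\Gh$ there are $p$ and $M\ge0$ such that
\begin{equation}\label{star}
\begin{cases}
\phi(y)\ge\phi(x)+p\cdot(y-x)-Mh^2\quad\text{for all neighbors $y$ of $x$},\\
|p|+\Lambda hM\le1+C_1h,\qquad\Lambda hM\le1/4 .
\end{cases}
\end{equation}
Then $u\ge\phi-Ch|\log h|$ on $\Gh$, with $C$ depending also on $C_1$.
\end{lemma}

\begin{proof}
Let $K=3(C_1+\Lambda)$. If the minimum of $u-(1-Kh)\phi$ on $\Gh\cup\partial\Gh$ were attained in $\Gh$, then \eqref{super} would give $(1-Kh)|p|\ge1-\Lambda h(1+M)\ge1/2$. This implies $Kh/2\le Kh|p|\le(C_1+\Lambda)h$, which is false. So the minimum is attained on $\partial\Gh$, where Theorem \ref{t:gen} (i) applies.
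\end{proof}

\emph{Step 1: the obstacle.} We use orthonormal coordinates $(x_1,x_2)$ such that the $x_1$-axis is parallel to no nonzero vector of $\Z^2$. Fix smooth nonnegative functions $k,\chi,\chi_0$, compactly supported in $]\frac12,1[$, $]0,\frac12[$, $]\frac18,\frac38[$ respectively, with $\int k=\int\chi_0=1$ and $\chi=1$ on $[\frac18,\frac38]$.

Let $m_j=m$ for the first assertion and $m_j=j$ for the second. Given integers $N_j\ge1$, put
$$
l_j=2^{-j}/N_j,\qquad\eta_j=2^{-j}l_j^{m_j},\qquad h_j=2^{-j}\eta_j^2/l_j=8^{-j}l_j^{2m_j-1}.
$$
Then $N_j\ge4^{-j}h_j^{-1/(2m_j-1)}$. Let $E_j$ be the lower bound claimed in the theorem. Taking $N_j$ large enough, we can ensure that
\begin{equation}\label{Nj}
E_j+h_j|\log h_j|\le2^{-j}h_jN_j,\qquad2^j\le|\log h_j| .
\end{equation}

On $I_j=[2^{-j},2^{1-j}]$ we use the variable $t=(x_1-2^{-j})/l_j\in[0,N_j]$. We repeat $k,\chi,\chi_0$ periodically on $[0,N_j]$ and extend them by zero, keeping their names. For $j\ge j_0$, with $j_0$ large, set
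$$
f''=-\eta_jl_j^{-2}k(t),\qquad e=\eta_j\chi(t)\qquad\text{on }I_j .
$$
Set $f''=e=0$ on the rest of $[0,\infty[$, and $f=0$, $e=\exp(1/x_1)$ for $x_1<0$, with $f(0)=f'(0)=0$. The functions $f,e$ are of class $C^m$ (respectively, $C^\infty$), $f$ is concave, $e\ge0$, and $ef''\equiv0$. Let $X$ be any domain of the same class with
$$
X\cap\{|x_1|\le2\}=\{|x_1|\le2,\ f(x_1)-e(x_1)\le x_2\le1\},
$$
and let $k_0=(-1,0)$. The graph of $f$ runs along the obstacle and passes over $N_j$ dents in $I_j$.

Let $\theta=\arctan f'$ and $z=x_2-f(x_1)$, and let $S(x_1)$ be the arclength of the graph of $f$ measured from $k_0$. The $C^1$ function $\phi_0=S+z\sin\theta$ has gradient $((1+z\theta')\cos\theta,\sin\theta)$. On $X$ we have $-1\le z\theta'\le0$, so $|D\phi_0|\le1$. Therefore $\phi_0\le d$ on $X$, with equality on the graph of $f$ over $[-1,1]$.

\smallskip
\emph{Step 2: the comparison function.} Fix a large $j$ and drop the index; all constants below are independent of $j$. We replace $f$ outside $I$ by its tangent lines at the endpoints of $I$, and modify $\theta,z,S$ accordingly, leaving them unchanged over $I$. Put
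$$
\zeta=\frac z\eta,\qquad V(\zeta)=\frac{\zeta^2}{1+\zeta^2},\qquad P(t)=\exp\Big(-t+\int_0^tk\Big),\qquad U=\frac{\eta^2}{l^2}=2^j\,\frac hl .
$$
Then $V\le|\zeta|$, $V'^2\le4V$, and $V''\ge1$ for $|\zeta|\le0.3$. Also $P\le3$ for $t\ge-1$, and $P\ge1/3$ on $[0,N]$. For small constants $\epsilon,\mu>0$, define
$$
\phi=S+z\sin\theta+W,\qquad W(x_1,z)=\epsilon\,Ul\,P(t)V(\zeta)+\mu h\int_0^t\chi_0 .
$$
Let $\Gh=\Nh\cap\{x_1\ge2^{-j}\}$. On $\partial\Gh$ we have $\phi\le\phi_0+C2^jh\le d+Ch|\log h|$.

A direct computation gives
$$
D\phi=(\cos\theta+B,\ \sin\theta)+\frac{W_z}{\cos\theta}\,(-\sin\theta,\cos\theta),
$$
where
$$
B=z\theta'\cos\theta+W_{x_1}=-Uk\zeta\cos^3\theta+\epsilon U(k-1)PV+\mu\,\frac hl\,\chi_0 .
$$
On $\Gh$, $B$ and $\theta$ tend to $0$ uniformly as $j\to\infty$, and $\zeta\ge0$ wherever $k\neq0$. Hence, for small $\epsilon$,
$$
B\le-\epsilon UPV+\mu\frac hl\chi_0,\qquad W_z^2=\epsilon^2UP^2V'^2\le12\epsilon^2UPV .
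$$
Since $|D\phi|^2\le1+2B(\cos\theta+B)+2W_z^2/\cos^2\theta$, we can fix $\epsilon$ so that
\begin{equation}\label{grad}
|D\phi|\le1-\frac\epsilon2\,UPV+2\mu\,\frac hl\,\chi_0\qquad\text{on }\Gh .
\end{equation}
Next, $\eta\le l^2$ implies that $f''$, $W_{x_1x_1}$ and $W_{x_1z}$ are bounded, while $|f'''|\le CP\eta/l^3$. So, within distance $\Lambda h$ of $\Gh$,
\begin{equation}\label{hess}
D^2\phi=\frac{\epsilon PV''(\zeta)}l\,Dz\otimes Dz+O\Big(1+\frac{P|z|\eta}{l^3}\Big).
\end{equation}
Over a distance $\Lambda h$, both $t$ and $\zeta$ vary by $o(1)$ as $j\to\infty$.

\smallskip
\emph{Step 3: verification of \eqref{star}.} Let $x\in\Gh$.

If $|\zeta|\ge1/4$, take $p=D\phi(x)$ and $M=C(1+P/l)$. Since $UPV\ge2^jPh/(17l)$, \eqref{grad} gives \eqref{star} for large $j$.

If $|\zeta|<1/4$, then near $x$ the first term in \eqref{hess} is nonnegative and the remainder is bounded. When $\chi_0=0$ at $x$, it suffices to take $p=D\phi(x)$ and $M=C$.

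It remains to consider $|\zeta|<1/4$ and $\chi_0\ne0$. Then $x$ lies over a dent, at distance at least $c\eta>2\Lambda h$ from $\Ob$. So $(y-x)/h$ is a lattice vector of length at most $\Lambda$ for each neighbor $y\ne x$. By our choice of coordinates, and since $Dz\to(0,1)$ as $j\to\infty$, we have $|Dz\cdot(y-x)|\ge ch$ along the segment $[x,y]$. By \eqref{hess},
\begin{align*}
\phi(y)-\phi(x)&\ge D\phi(x)\cdot(y-x)+c\,\frac{h^2}l-Ch^2\\
&\ge\Big(1-c_2\frac hl\Big)D\phi(x)\cdot(y-x)-Ch^2 ,
\end{align*}
with $c_2>0$ independent of $\mu\le1$. We take $p=(1-c_2h/l)D\phi(x)$ and $M=C$. If $\mu$ is small in terms of $c_2$, then \eqref{grad} gives $|p|\le1$.

\smallskip
\emph{Step 4: conclusion.} Let $x$ be a node within distance $\Lambda h$ of $(2^{1-j},f(2^{1-j}))$. Then $x\in\Gh$ and $\phi(x)\ge d(x)+\mu hN-Ch$. By Lemma \ref{l:comp} and \eqref{Nj},
$$
u(x)-d(x)\ge\mu hN-Ch|\log h|\ge(\mu-C2^{-j})\,hN\ge E_j
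$$
for all large $j$.\qed

\subsection{Proof of Proposition \ref{p:disc}}

We use polar coordinates $(r,\vartheta)$, with $0<\vartheta<2\pi$. Choose a compact interval $I\subset\,]\pi/3,2\pi/3[$ on which $(\cos\vartheta,\sin\vartheta)$ is orthogonal to no nonzero lattice vector of length at most $\Lambda$. Let $\Gamma$ be smooth and nondecreasing, equal to $0$ before $I$ and to $1$ after it. Let $g$ be smooth, with $|g'|\le1$, $g(\vartheta)=\sqrt3+\vartheta-\pi/3$ for $\vartheta\le2\pi/3$, and $g(5\pi/3)\le1$. With $V$ as above and $\zeta=(r-1)/h^{2/3}$, set
$$
\phi=g(\vartheta)+\epsilon hV(\zeta)+\mu h^{2/3}\Gamma(\vartheta),\qquad\Gh=\Nh\cap\{\pi/3\le\vartheta\le5\pi/3\}.
$$
On the two rays bounding $\Gh$ we have $d\ge|x-k_0|\ge\sqrt3$. So $\phi\le d+Ch$ on $\partial\Gh$. For small $\epsilon$, using $r^{-2}\le1-\frac49(r-1)$ and $V'^2\le4\zeta$ on $X$, we get
\begin{gather*}
|D\phi|\le1-ch^{2/3}\zeta+2\mu h^{2/3}\Gamma',\\
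D^2\phi=\epsilon h^{-1/3}V''(\zeta)\,Dr\otimes Dr+O(1).
\end{gather*}

If $\zeta\ge1/4$, then \eqref{star} holds with $p=D\phi$ and $M=C(1+\epsilon h^{-1/3})$, provided $\epsilon$ and $\mu$ are small. If $\zeta<1/4$ and $\Gamma'=0$, it holds with $p=D\phi$ and $M=C$. If $\zeta<1/4$ and $\Gamma'\ne0$, the lattice argument of Step 3 above allows us to take $p=(1-c\epsilon h^{2/3})D\phi$ and $M=C$. Then $|p|\le1$ if $\mu$ is small in terms of $\epsilon$.

At the point $r=1$, $\vartheta=2\pi/3$ we have $d\le\sqrt3+\pi/3=g(2\pi/3)$. By Lemma \ref{l:comp}, $u-d\ge\mu h^{2/3}-Ch|\log h|$ at a node within distance $\Lambda h$ of this point.\qed

\appendix

\section{Proof of Theorem \ref{t:main}}

We show that the vertices form an $h$-mesh on which $u_h$ is both a supersolution and a subsolution, for some $\Lambda=\Lambda(X,A,\Lambda_0)$. The conclusion then follows from Theorem \ref{t:gen}. Here constants depend on $\Lambda_0$ in place of $\Lambda$. Note that $ch\le|y-x|\le h$ for $y\in\operatorname{lk}(x)$.

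By \eqref{scheme}, the minimum of $u_h$ can only be attained at $k_0$. So $u_h\ge0$, and
\begin{equation}\label{ineq}
u_h(x)\le u_h(y)+|y-x|_x\qquad\text{for every vertex $x$ and }y\in\operatorname{lk}(x).
\end{equation}
Applying this along edges, we see that $|Du_h|\le C$ on each simplex.

Since $b\in C^2$, we have $b\ge-Ch^2$ on $X_h$ and $|b|\le Ch^2$ on $\partial X_h$. Hence the center of the ball inscribed in each simplex belongs to $X'=\{b\ge ch\}$. The set $X'$ is bi-Lipschitz equivalent to $X$, uniformly in $h$. It is connected, meets $X_h$ and misses $\partial X_h$, so $X'\subset X_h$. Thus every point of $X$ is within distance $Ch$ of a vertex, and $u_h$ is uniformly Lipschitz on $X'$. It follows that $|u_h(x)-u_h(y)|\le C(|x-y|+h)$ for all vertices. By a volume count, there are at most $Ch^{-n}$ vertices.

Assume the hypothesis of \eqref{super} at $x\ne k_0$. By affine interpolation, the same inequality holds for all $y\in\operatorname{lk}(x)$. For the minimizing $y$ in \eqref{scheme}, we get $|y-x|_x\le-p\cdot(y-x)+Mh^2$. Hence $|p|_x^*\ge1-CMh$, which proves \eqref{super}.

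Assume now the hypothesis of \eqref{sub}. Let $\mathcal T$ be the tangent cone of $X_h$ at $x$. For $w\in\mathcal T\setminus\{0\}$, the ray from $x$ in the direction $w$ meets $\operatorname{lk}(x)$. Then \eqref{ineq} gives
\begin{equation}\label{cone}
-p\cdot w\le(1+CMh)|w|_x,\qquad\forall w\in\mathcal T .
\end{equation}
If $x\notin\partial\Ob$, then $x$ is interior to $X_h$, so $\mathcal T=\R^n$ and \eqref{sub} holds.

Let $x\in\partial\Ob$. The faces of $\partial X_h$ at $x$ have their vertices on $\partial\Ob$. By shape regularity, $|\nu(x)\cdot w|\le C_3h|w|$ for all $w\in\partial\mathcal T$. So the connected cone $\mathcal C=\{w:\nu(x)\cdot w>C_3h|w|\}$ misses $\partial\mathcal T$. A simplex containing $x$ has width at least $ch$ in the direction $\nu(x)$, and each of its vertices $y$ satisfies $\nu(x)\cdot(y-x)\ge-Ch^2$. Hence one of its edges at $x$ points into $\mathcal C$, and therefore $\mathcal C\subset\mathcal T$. If $w\neq0$ is admissible at $x$, then $w+2C_3h|w|\nu(x)\in\mathcal C$. Applying \eqref{cone} to this vector, we obtain \eqref{sub}.\qed

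\end{document}
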